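# Covering Conflicting Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic transducer represents a family of implementations whose outputs can be mixed freely. Two implementations *conflict* if some mixture of them violates the specification. We ask how many symbolic transducers are needed to represent all implementations of a regular safety specification when at most $m$ of them conflict pairwise. With $q$ output letters, we show that $q^{m-1}$ always suffice, whatever the size of the specification, and that $q^{\Omega(m)}$ may be necessary. For $q=2$ this determines, up to the constant in the exponent, how large the CNF size of a Boolean function can be in terms of its lower bound $\mathrm{ess}$. We also relate $m$ to the incompatibility measure of Bloem et al., and decide finiteness of these quantities in polynomial time.

## 1 Introduction

A specification of a reactive system usually has many implementations. Bloem, Chockler, Ebrahimi, Fisman and Riener [2] study learning in this situation. They work with *symbolic transducers*, which offer a set of outputs after each input sequence, such that every choice among the offers is correct. Implementations that cannot share a symbolic transducer force their learner to split its observation table. They quantify this by the *incompatibility measure*, the largest number of pairwise incompatible transducers contained in the specification.

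Conflicts are defined on pairs, but a symbolic transducer must tolerate mixtures of all the implementations it represents. Implementations that can be mixed two at a time need not be mixable three at a time. This suggests the following question. *If only a few concrete implementations conflict pairwise, do a few symbolic transducers represent them all?*

Let $\mathrm{conf}(U)$ be the largest number of pairwise conflicting implementations of a specification $U$. Let $\mathrm{cov}(U)$ be the least number of symbolic trees contained in $U$ that together represent every implementation. For regular $U$ these trees can be taken to be finite transducers. We prove that every realizable safety specification with $q$ output letters satisfies
$$\mathrm{conf}(U)\le \mathrm{cov}(U)\le q^{\mathrm{conf}(U)-1},$$
and that the exponent is optimal up to an absolute constant factor.

The measure of [2], which we write $\mathrm{inc}(U)$, counts symbolic rather than concrete transducers. With two output letters we show that it is at most singly exponential in $\mathrm{conf}(U)$. With three letters there is no bound. Finally, we decide in polynomial time whether each measure is finite for a given deterministic safety automaton. Hence all three are computable. For $\mathrm{inc}$, this settles the safety case of the problem that closes [2].

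The closest earlier work concerns Boolean functions. Čepek, Kučera and Savický [4] introduced a lower bound $\mathrm{ess}(f)$ on CNF size. It is the largest number of false points no two of which falsify a common implicate. In our terms, $\mathrm{ess}(f)$ and the CNF size are $\mathrm{conf}$ and $\mathrm{cov}$ of $f^{-1}(0)$. They coincide for monotone functions. The largest gap we know of is due to Hellerstein and Kletenik [7]. Their ratio is exponential in the number of variables, but in terms of $\mathrm{ess}(f)$ the CNF size they obtain is only of order $\mathrm{ess}(f)^{3/2}$. We obtain $2^{\Omega(\mathrm{ess}(f))}$ and a matching upper bound.

A DNF with $m$ terms has at most $2^m-1$ prime implicants, and this is sharp (see [12]). Our bound on $\mathrm{inc}$ shows that a singly exponential bound survives when the number of terms is replaced by $\mathrm{conf}$, which can be exponentially smaller. Our question also has a geometric analogue, the covering of closed planar sets by convex sets [10]. Products of letter sets contained in a subshift have been studied for other purposes in [1, 9].

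**An illustrative example.** Suppose there is one input letter, and the outputs are $0$ (idle), $1$ (serve the first client) and $2$ (serve the second). The requirement that only one client is ever served has implementations $\{0,1\}^\omega\cup\{0,2\}^\omega$, so $\mathrm{conf}=\mathrm{cov}=2$. Now consider the symbolic transducer that offers every output at step $j$ and is otherwise idle. These transducers are correct and pairwise incompatible, so $\mathrm{inc}=\infty$.

For the requirement that service occurs at most once, even $\mathrm{conf}$ is infinite. Thus the finite-rank hypothesis from which [2] derives finiteness of its measure cannot be replaced by regularity. Lastly, if service must occur finitely often, then no two implementations conflict, yet there is no finite cover. So our upper bound needs safety.

**Outline.** Sec. 2 fixes the terminology. Secs. 3 and 4 prove the upper and lower bounds. Sec. 5 treats the incompatibility measure, Sec. 6 gives the decision procedure, and Sec. 7 lists what remains open. Some proofs are deferred to the appendix.

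## 2 Definitions and Notations

Let $\Sigma$ and $\Gamma$ be finite input and output alphabets, with $q=|\Gamma|\ge2$. For words $v,u$ of equal length, $v\oplus u$ is the corresponding word over $\Sigma\times\Gamma$. Positions start at $1$. A *safety specification* is a topologically closed set $U\subseteq(\Sigma\times\Gamma)^\omega$.

### Boxes and the Three Measures

Let $X$ be a finite or countable set of *coordinates*. A *box* is a product $B=\prod_{i\in X}B_i$ of nonempty subsets of $\Gamma$. A *literal* is a pair $\ell=(i,a)\in X\times\Gamma$. A point $x\in\Gamma^X$ *has* $\ell$ if $x_i=a$, and a box $B$ has $\ell$ if $a\in B_i$. We write $x[\ell]$ for $x$ with coordinate $i$ overwritten by $a$. The *hull* of some points or boxes is the smallest box containing them.

Let $A\subseteq\Gamma^X$. Two points of $A$ *conflict* if their hull is not contained in $A$. A *conflict set* is a set of pairwise conflicting points. Two boxes inside $A$ are *incompatible* if their hull is not contained in $A$. We define three values in $\mathbb N\cup\{\infty\}$:

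- $\mathrm{conf}(A)$ is the supremum of the sizes of conflict sets.
- $\mathrm{cov}(A)$ is the least number of boxes whose union is $A$.
- $\mathrm{inc}(A)$ is the supremum of the sizes of families of pairwise incompatible boxes inside $A$.

**Claim 2.1.** *If $A$ is closed, then $\mathrm{inc}(A)$ is the number of maximal boxes inside $A$, and $\mathrm{conf}(A)\le\mathrm{cov}(A)\le\mathrm{inc}(A)$. No measure increases when $A$ is intersected with a box, or changes when $A$ is multiplied by a box on new coordinates.*

### Trees and Transducers

A *concrete tree* is a map $x:\Sigma^+\to\Gamma$. It is an *implementation* of $U$ if $\sigma_1\sigma_2\cdots\oplus x(\sigma_1)x(\sigma_1\sigma_2)\cdots\in U$ for every input sequence. For a safety specification, the implementations form a closed set $\mathrm{Imp}(U)\subseteq\Gamma^{\Sigma^+}$. The measures of $U$ are those of this set.

A *symbolic tree* is a box over $\Sigma^+$. It is *contained in $U$* if it is a subset of $\mathrm{Imp}(U)$. A *symbolic transducer* is a finite deterministic Moore machine whose states are labeled by nonempty subsets of $\Gamma$. These machines compute exactly the regular symbolic trees. The consistent nondeterministic transducers of [2] compute the same trees, by the subset construction.

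**Claim 2.2.** *For symbolic trees contained in a safety specification, incompatibility as defined here agrees with the definition by symbolic membership queries in [2].*

**Claim 2.3.** *If $U$ is $\omega$-regular, the three measures are unchanged when only regular trees are allowed. For each of them it is decidable, given $U$ and $k$, whether it is at most $k$.*

## 3 Few Conflicts Give a Small Cover

Throughout this section $A$ is nonempty and closed. We write $A|\ell$ for the set of points of $A$ that have $\ell$. A literal $\ell$ is *harmless* for $A$ if $x[\ell]\in A$ for all $x\in A$.

**Lemma 3.1.**

1. *If $\ell$ is not harmless, some point of $A$ conflicts with every point of $A|\ell$. In particular, $\mathrm{conf}(A|\ell)+1\le\mathrm{conf}(A)$.*
2. *Overwriting any set of coordinates of a point of $A$ by harmless literals gives a point of $A$.*

*Proof.* For (1), take $x\in A$ with $x[\ell]\notin A$. The hull of $x$ and any point having $\ell$ contains $x[\ell]$. Item (2) holds for finitely many coordinates by induction, and in general by closedness. ∎

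We split on coordinates that have no harmless literal, in the manner of the unate recursion of logic minimization [3]. Lemma 3.1 bounds the depth of this recursion. When no such coordinate remains, we reduce the alphabet instead. Say that $A$ has *width at most $k$* if at each coordinate its points take at most $k$ values.

**Lemma 3.2.** *Let $A$ have width at most $k\ge2$, and suppose that every coordinate $i$ has a harmless literal $(i,o_i)$. There is a family $\mathcal S$ of subsets of $X$, and for each $S\in\mathcal S$ a set $V_S$ and a point $x_S\in V_S$, such that:*

1. *$V_S$ is the intersection of $A$ with a box and has width at most $k-1$;*
2. *if $T\in\mathcal S$ and $T\not\subseteq S$, then $x_S$ conflicts with every point of $V_T$;*
3. *$\mathrm{cov}(A)\le\sum_{S\in\mathcal S}\mathrm{cov}(V_S)$.*

*Proof.* The *support* of $x$ is $\{i:x_i\ne o_i\}$. Write $x\le y$ if $y$ agrees with $x$ on the support of $x$. Every chain in $A$ has an upper bound in $A$, by closedness. By Zorn's lemma, every point of $A$ lies below a maximal one.

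Let $\mathcal S$ consist of the supports of maximal points. Let $x_S$ be a maximal point with support $S$, and let $V_S$ consist of all points of $A$ with support exactly $S$. Item (1) holds because each $o_i$ is among the values that $A$ takes at $i$.

For (2), let $y\in V_T$ and $i\in T\setminus S$. The point $x_S[(i,y_i)]$ lies in the hull of $x_S$ and $y$. It is strictly above $x_S$, so it is not in $A$.

For (3), cover each $V_S$ by boxes inside it, and add all the literals $(i,o_i)$ to each box. The enlarged boxes lie in $A$ by Lemma 3.1(2). They cover everything below a maximal point, which is all of $A$. ∎

Of two distinct sets, one is not contained in the other. So by (2), the points $x_S$ form a conflict set.

**Theorem 3.3.** *If $A$ has width at most $k$ and $\mathrm{conf}(A)\le m<\infty$, then $\mathrm{cov}(A)\le k^{m-1}$.*

*Proof.* We use induction on $k+m$. If $k=1$, then $A$ is a single point, so let $k\ge2$.

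Suppose some coordinate has no harmless literal. Then $A$ is the union of at most $k$ nonempty sets $A|\ell$, each with $1\le\mathrm{conf}(A|\ell)\le m-1$. Hence $\mathrm{cov}(A)\le k\cdot k^{m-2}$.

Otherwise Lemma 3.2 applies, and $|\mathcal S|\le m$. List $\mathcal S$ as $S_1,S_2,\dots$ so that $S_j\not\subseteq S_i$ whenever $i<j$. The points $x_{S_1},\dots,x_{S_{j-1}}$ conflict with each other and with all of $V_{S_j}$. Therefore $\mathrm{conf}(V_{S_j})\le m-j+1$. By induction and the binomial theorem,
$$\mathrm{cov}(A)\le\sum_{j=1}^{m}(k-1)^{m-j}\le\big((k-1)+1\big)^{m-1}.\qquad∎$$

The same decomposition gives a witness when there is no finite cover.

**Theorem 3.4.** *Either $A$ is a finite union of boxes, or it has an infinite conflict set.*

*Proof.* We use induction on the width, the case of width one being trivial. Let $\mathrm{cov}(A)=\infty$ and $A^0=A$. If $A^j$ has a coordinate with no harmless literal, choose a literal $\ell$ there such that $A^{j+1}=A^j|\ell$ has no finite cover. Choose $x^j\in A^j$ conflicting with all of $A^{j+1}$.

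If this continues forever, the $x^j$ form an infinite conflict set. Otherwise Lemma 3.2 applies to some $A^j$. If $\mathcal S$ is infinite, we take the points $x_S$. If it is finite, some $V_S$ has no finite cover, and the induction hypothesis applies to it. All these sets are intersections of $A$ with boxes, so their conflicts are conflicts in $A$. ∎

**Corollary 3.5.** *Let $U$ be a safety specification that has an implementation. Either infinitely many implementations conflict pairwise, or $m=\mathrm{conf}(U)$ is finite and $q^{m-1}$ symbolic trees contained in $U$ represent all implementations. If $U$ is $\omega$-regular, these trees can be computed by symbolic transducers.*

## 4 A Matching Lower Bound

We forbid the words of an error-correcting code. A word mixed from two parents is close to one of them, an observation familiar from traitor tracing [5]. Here the mixture is the codeword and the parents are arbitrary.

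**Lemma 4.1.** *Let $n=18d$, and let $Z\subseteq\Gamma^n$ be a code whose distinct words agree in fewer than $d$ coordinates. Then $\mathrm{conf}(\Gamma^n\setminus Z)\le2n+17$.*

*Proof.* Fix a conflict set. Call its member $x$ *near* if it agrees with some codeword $z(x)$ in at least $12d$ coordinates, and *far* otherwise.

For near $x$, fix a literal $\ell(x)$ that $z(x)$ has and $x$ lacks. Let $x,y$ be distinct near members, and let $z$ be a codeword in their hull. It agrees with one of them, say $x$, in at least $9d$ coordinates. It then agrees with $z(x)$ in at least $3d$ coordinates, so $z=z(x)$. Hence $y$ has $\ell(x)$.

Thus in every pair of near members, one has the literal assigned to the other. No member has its own literal, so the literals $\ell(x)$ are distinct. A point has only $n$ literals. If there are $M$ near members, it follows that $\binom M2\le nM$, and so $M\le2n+1$.

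Color each pair of far members by a codeword in its hull. If $\{x,y\}$ has color $z$, the sets of coordinates where $x$ and $y$ differ from $z$ are disjoint, and each has more than $6d$ elements. So there is no monochromatic triangle. Moreover, $x$ agrees with $z$ in more than $6d$ coordinates. If $x$ met four colors, the four agreement sets would cover more than $24d-\binom42d=n$ coordinates. Hence each far member meets at most three colors.

Let $g(c)$ be the largest order of an edge-colored complete graph with no monochromatic triangle in which each vertex meets at most $c$ colors. The neighbors of a vertex in one color each meet at most $c-1$ colors among themselves. So $g(0)=1$ and $g(c)\le1+c\,g(c-1)$, which gives $g(3)\le16$. ∎

**Lemma 4.2.** *For some code $Z$ as in Lemma 4.1, $\mathrm{cov}(\Gamma^n\setminus Z)\ge(q/49)^d/(qn)$.*

*Proof.* At most $\binom nd q^{n-d}\le(18e)^dq^{n-d}$ words agree with a given word in $d$ or more coordinates. The usual greedy choice therefore gives a code $Z_0$ with at least $(q/49)^d$ words. All $2^{|Z_0|}$ subsets of $Z_0$ are codes of the required kind. At most $2^{qnt}$ sets are unions of $t$ or fewer boxes. So the complement of some subset needs $t\ge|Z_0|/(qn)$ boxes. ∎

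This bound is useful only for large alphabets. We pass to two letters at an additive cost in $\mathrm{conf}$.

**Lemma 4.3.** *For every positive multiple $N$ of $1800$ there is $A'\subseteq\{0,1\}^N$ with $\mathrm{conf}(A')\le50N$ and $\mathrm{cov}(A')\ge2^{N/1800}/N$.*

*Proof.* Take $Z$ from Lemma 4.2 with $q=100$ and $d=N/1800$, and put $A=\Gamma^n\setminus Z$. Let $h$ encode each letter by a unit vector of length $100$. Put $A'=\{0,1\}^N\setminus h(Z)$.

The preimage under $h$ of a box inside $A'$ is empty or is a box inside $A$. Hence $\mathrm{cov}(A')\ge\mathrm{cov}(A)\ge2^d/N$.

A point outside the image of $h$ has a block that is zero or contains two ones. Such points are covered by $n(1+\binom{100}2)=4951n$ boxes inside $A'$, and a conflict set meets each box at most once. If $h(z)$ lies in the hull of $h(x)$ and $h(y)$, then $z$ lies in the hull of $x$ and $y$. So a conflict set has at most $2n+17$ points in the image of $h$. The total is at most $5000n=50N$. ∎

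**Theorem 4.4.** *There are absolute constants $c>0$ and $m_0$ such that, for all $\Sigma$, all $q\ge2$ and all $m\ge m_0$, some $\omega$-regular safety specification $U$ has $\mathrm{conf}(U)\le m$ and $\mathrm{cov}(U)\ge q^{cm}$.*

*Proof.* For $q\ge49^2$, use Lemmas 4.1 and 4.2 with $d=\lfloor(m-17)/36\rfloor$. Once $d\ge8$, the cover number is at least $q^{d/2-1}/(18d)\ge q^{d/4}$. For $q<49^2$, use Lemma 4.3 on two of the letters, with the largest permitted $N\le m/50$. This gives $2^{\Omega(m)}=q^{\Omega(m)}$.

In either case we have a set $A\subseteq\Gamma^t$ with the required measures. Fix $\sigma\in\Sigma$. Let $U$ require only that, if the input begins with $\sigma^t$, the first $t$ outputs form a word of $A$. Then $\mathrm{Imp}(U)$ is the product of $A$ with a box. ∎

Applying Theorem 3.3 and Lemma 4.3 to sets of false points gives the Boolean form of the result.

**Corollary 4.5.** *Every Boolean function $f\not\equiv1$ has a CNF with at most $2^{\mathrm{ess}(f)-1}$ clauses. There are functions of $N$ variables with $\mathrm{ess}(f)=O(N)$ and CNF size $2^{\Omega(N)}$.*

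## 5 The Incompatibility Measure

The introduction showed that $\mathrm{conf}$ does not bound $\mathrm{inc}$ when $q\ge3$. For $q=2$ and finite $X$, Theorem 3.3 and the classical count of prime implicants give a doubly exponential bound. We remove one exponential.

**Theorem 5.1.** *If $A\subseteq\{0,1\}^X$ is closed and $1\le m=\mathrm{conf}(A)<\infty$, then $\mathrm{inc}(A)\le2^{2m^4}$.*

Fix such an $A$. A finite set of literals on distinct coordinates is *forbidden* if no point of $A$ has all of them. Two points of $A$ conflict whenever their hull has every literal of a forbidden set.

**Claim 5.2.** *If a maximal box $B$ lacks $\ell$, there is a set $W(B,\ell)$ of at most $m-1$ literals of $B$ such that $W(B,\ell)\cup\{\ell\}$ is forbidden.*

*Proof.* Adding $\ell$ to $B$ admits a point outside $A$. By closedness, the literals of this point include a minimal forbidden set $C$. Since $B\subseteq A$, we have $\ell\in C$, and the other members of $C$ are literals of $B$. For each $\ell'\in C$, choose a point of $A$ having $C\setminus\{\ell'\}$. These points conflict pairwise, so $|C|\le m$. ∎

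**Claim 5.3.** *Let $B^1,\dots,B^t$ be maximal boxes and $\ell_1,\dots,\ell_t$ literals, where $B^j$ has $\ell_1,\dots,\ell_{j-1}$ and lacks $\ell_j$. Then $t\le2m^2$.*

*Proof.* The literals are distinct. Join $j$ to $i<j$ if the coordinate of $\ell_i$ occurs in $W(B^j,\ell_j)\cup\{\ell_j\}$. Each $j$ has at most $2m-1$ earlier neighbors. Greedy coloring gives an independent set $J$ of size at least $t/(2m)$.

For $j\in J$, choose $x^j\in B^j$ having $W(B^j,\ell_j)$ and all $\ell_i$ with $i\in J$ and $i<j$. This is possible because these literals lie on distinct coordinates. For $i<j$ in $J$, the hull of $x^i$ and $x^j$ has $W(B^i,\ell_i)\cup\{\ell_i\}$. Hence $|J|\le m$. ∎

*Proof of Theorem 5.1.* Put $\varepsilon=2^{-m^2}$, and suppose there is a finite family of more than $\varepsilon^{-2m^2}$ maximal boxes.

We first thin the family, as in the Erdős–Rado proof of the sunflower lemma. While some literal belongs to at least an $\varepsilon$-fraction of the current family but not to all of it, keep only the boxes that have it. By Claim 5.3, applied to one discarded box from each round, there are at most $2m^2$ rounds. We are left with a family $\mathcal F$ of at least two boxes. Each literal is now either *common* to all of them or *rare*, belonging to fewer than $\varepsilon|\mathcal F|$.

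Since $\varepsilon\le1/2$, each coordinate carries at most one rare literal. For distinct $B,B'\in\mathcal F$, maximality gives a literal $\ell(B,B')$ that $B'$ has and $B$ lacks. It is rare. In particular, $\varepsilon|\mathcal F|>1$.

We construct families $\mathcal F=\mathcal F_0\supseteq\dots\supseteq\mathcal F_m$ with $|\mathcal F_j|\ge2^{-mj}|\mathcal F|$, together with boxes $B^j\in\mathcal F_j$ and points $x^j\in B^j$. Given $\mathcal F_j$, choose any $B^j$ in it and put $O_j=\{\ell(B^i,B^j):i<j\}$. These literals are rare, so they lie on distinct coordinates. Let $x^j$ have $O_j$, and choose its other coordinates independently and uniformly within $B^j$.

If $j<m$, let $\mathcal F_{j+1}$ consist of the boxes $B\in\mathcal F_j$ such that

1. $B\ne B^j$ and $B$ has no literal of $O_j$, and
2. $x^j$ has every literal of $W(B^j,\ell(B^j,B))$ outside the coordinates of $O_j$.

Condition (1) excludes at most $m\varepsilon|\mathcal F|$ boxes. This is at most $|\mathcal F_j|/2$, since $|\mathcal F_j|\ge2^m\varepsilon|\mathcal F|$. Each remaining box satisfies (2) with probability at least $2^{-(m-1)}$. We can therefore fix $x^j$ so that $|\mathcal F_{j+1}|\ge2^{-m}|\mathcal F_j|$.

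Let $i<j$ and $\ell=\ell(B^i,B^j)$. The point $x^j$ has $\ell$. The point $x^i$ has the literals of $W(B^i,\ell)$ outside the coordinates of $O_i$. On those coordinates $x^i$ and $x^j$ differ, by (1), so their hull has both values. The hull thus has the forbidden set $W(B^i,\ell)\cup\{\ell\}$. So $x^0,\dots,x^m$ is a conflict set of size $m+1$, a contradiction. ∎

## 6 Deciding Finiteness

A *deterministic safety automaton* has a partial transition function $\delta$ over $\Sigma\times\Gamma$ and accepts the words on which its run is infinite. Let $A_s$ be the set of implementations from state $s$.

We solve the safety game in polynomial time, delete the states with $A_s=\emptyset$, and then delete unreachable states. If the initial state is deleted, all measures are zero. Otherwise we call the result *trimmed*. Trimming preserves the implementations, and afterwards every run from $s$ lies along a branch of some tree in $A_s$.

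**Theorem 6.1.** *For a trimmed automaton with language $U$, the following are equivalent:*

1. *$\mathrm{conf}(U)$ is finite.*
2. *Finitely many symbolic transducers contained in $U$ represent all implementations.*
3. *For every state $s$ on a cycle, $A_s$ is a union of sets $A_r$, for states $r$, that are boxes.*

*These conditions can be decided in polynomial time, and so can finiteness of $\mathrm{inc}(U)$.*

We reduce the problem first to states on cycles, then to a single input sequence, and finally solve it for words.

### From Trees to Words

Suppose the run on $x\in A_s$ is in state $r$ at node $v$. Replacing the part of $x$ strictly below $v$ by a tree $y$ gives a member of $A_s$ exactly when $y\in A_r$. Thus $A_r$ is a copy of the intersection of $A_s$ with a box.

**Claim 6.2.** *$\mathrm{cov}(U)$ is finite iff $\mathrm{cov}(A_s)$ is finite for every state $s$ on a cycle. The same holds for $\mathrm{inc}$.*

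**Lemma 6.3.** *Let $\mathrm{conf}(A_s)$ be finite, and suppose the run on $x\in A_s$ is back in $s$ at node $v$. Then every literal of $x$ that is not strictly below $v$ is harmless for $A_s$.*

*Proof.* For such a literal $\ell$, the set $A_s|\ell$ includes the copy of $A_s$ just described. So $\mathrm{conf}(A_s|\ell)=\mathrm{conf}(A_s)$, and Lemma 3.1(1) applies. ∎

Fix a state $s$ on a cycle, and let $v\oplus u$ label a shortest cycle at $s$. The *spine* is the set of nonempty prefixes of $v^\omega$. Let $L\subseteq\Gamma^\omega$ be the projection of $A_s$ on the spine. It consists of the words $w$ such that $v^\omega\oplus w$ has a run from $s$, so it has a deterministic safety automaton of polynomial size. Writing $y^{-1}L=\{w:yw\in L\}$, we have $u^{-1}L=L$.

**Lemma 6.4.** *If $\mathrm{conf}(A_s)$ is finite, then every literal off the spine that occurs in $A_s$ is harmless. Whenever the latter condition holds, $A_s=D\times L$ for a box $D$ on the nodes off the spine.*

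*Proof.* Some tree in $A_s$ has $u^\omega$ on the spine, and the run on any such tree is in $s$ at every node $v^j$. No node is strictly below $v^j$ for all $j$. By Lemma 6.3, all literals of any such tree are harmless.

Now take any $x\in A_s$ and overwrite its spine by $u^\omega$. The result is in $A_s$ by Lemma 3.1(2). Its literals are therefore harmless, and they include the off-spine literals of $x$. The factorization follows from Lemma 3.1(2), with $D$ formed by the occurring off-spine literals. ∎

### The Word Case

A box is *$P$-periodic* if $B_{i+P}=B_i$ for all $i$. The *content* $K(w)$ of a finite or infinite word is the set of pairs $(i\bmod P,w_i)$. The content of a box is defined likewise. A $P$-periodic box consists of all words whose content is included in its own.

Consider the minimal automaton of $L$, whose states are the nonempty residuals $y^{-1}L$. For a transition $t=(R\xrightarrow{a}R')$, let $z_t$ be a shortest word that ends in $a$ and leads from $R'$ to $R'$, if there is one.

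**Lemma 6.5.** *The following are equivalent:*

- **(a)** *$\mathrm{cov}(L)$ is finite.*
- **(b)** *For some $P$, $L$ is a union of $P$-periodic boxes.*
- **(c)** *The literals of $u^\omega$ are harmless for $L$. Moreover, for every transition $t=(R\xrightarrow{a}R')$, the word $z_t$ exists and the literals of $z_t^\omega$ are harmless for $R'$.*

*Proof.* There are finitely many $P$-periodic boxes, so (b) implies (a).

Assume (a). By Claim 2.3 with one input letter, $L$ is a finite union of ultimately periodic boxes. Let $P$ exceed their preperiods and be a multiple of their periods and of $|u|$. Taking the residual by $u^{P/|u|}$ leaves $L$ unchanged, and turns each box into the empty set or a $P$-periodic box. This gives (b).

Assume (a) and (b). Let a word $y$ have a run ending with $t$. Prefixing copies of $u$, we may assume $|y|\ge P$. Let $z$ consist of its last $P$ letters. The words $y$ and $yz$ have the same content and congruent lengths, so they have the same residual. Hence $z_t$ exists. Every residual has a finite cover, so the harmlessness assertions in (c) follow from Lemma 6.3 with one input letter.

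Assume (c), and let $P$ be a common multiple of $|u|$ and all $|z_t|$. Let $w\in L$, and let $B$ be the $P$-periodic box with content $K(w)$. Since $w\in B$, it suffices to show $B\subseteq L$. Choose a prefix $y$ of $w$ with $K(y)=K(w)$ and with length divisible by $P$.

For $i\le|y|$, condition (c) makes the letter $w_i$ harmless for $(w_1\cdots w_i)^{-1}L$ at all positions divisible by $P$. A harmless literal remains harmless, at its shifted position, in residuals taken before that position. Hence every literal of $B$ is harmless for the nonempty set $y^{-1}L$. Lemma 3.1(2) gives $yB\subseteq L$. Overwriting $y$ by $u^{|y|/|u|}$ keeps us in $L$, and $u^{-1}L=L$ gives $B\subseteq L$. ∎

**Lemma 6.6.** *Suppose the conditions of Lemma 6.5 hold. Then $\mathrm{inc}(L)$ is finite iff*

- **(d)** *for every transition $t=(R\xrightarrow{a}R')$, with $z_t=za$, every letter enabled at $R$ is enabled at $z^{-1}R'$.*

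**Claim 6.7.** *The off-spine condition of Lemma 6.4, and conditions (c) and (d), can be tested in polynomial time.*

*Proof of Theorem 6.1.* Items (1) and (2) are equivalent by Claim 2.1 and Corollary 3.5. By Claim 6.2 and Lemmas 6.4 and 6.5, they hold iff every state on a cycle satisfies the off-spine condition and (c). Since $\mathrm{cov}\le\mathrm{inc}$, Claim 6.2 and Lemma 6.6 show that $\mathrm{inc}(U)$ is finite iff (d) holds as well at all these states. Claim 6.7 gives the running time.

Item (3) implies (1) by Claim 6.2. Conversely, assume (1), and let $s$ lie on a cycle. Write $A_s=D\times L$, where $L$ is a union of $P$-periodic boxes, none containing another, and $|v|$ divides $P$. For one of these boxes $B$, choose a finite word $y$ with $K(y)=K(B)$ and with length $j|v|$ divisible by $P$. Then $y^{-1}L=B$.

If $v^j\oplus y$ leads from $s$ to $r$, then $A_r=D'\times B$, where $D'$ is the part of $D$ below $v^j$. The same computation with $u^j$ in place of $y$ gives $A_s=D'\times L$, so $D'=D$. Thus the boxes $A_r=D\times B$ have union $A_s$. ∎

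**Corollary 6.8.** *The three measures are computable for safety specifications given by $\omega$-automata or LTL formulas. For LTL, finiteness is decidable in doubly exponential time.*

*Proof.* Construct a deterministic safety automaton, which for LTL takes doubly exponential time [8]. Decide finiteness by Theorem 6.1. If the measure is finite, try $k=0,1,2,\dots$ using Claim 2.3. ∎

## 7 Discussion

For safety specifications, pairwise conflicts are the only obstacle to representing all implementations by finitely many symbolic trees. If at most $m$ implementations conflict pairwise, the number of trees needed is $q^{\Theta(m)}$ in the worst case. The lower bound applies to any learning or synthesis method that retains every implementation in a list of symbolic trees contained in the specification.

Several quantitative questions remain. Our lower bound uses counting and does not provide small automata, so a better upper bound may hold when the automaton has size polynomial in $m$. For two output letters, the largest value of $\mathrm{inc}$ subject to $\mathrm{conf}\le m$ lies between $2^m-1$, by the extremal DNFs of [12], and $2^{2m^4}$. We have also not determined the complexity of computing the exact values of the measures.

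## A Omitted Proofs

### A.1 Omitted proofs of Section 2

*Proof of Claim 2.1.* The hull of a chain of boxes is the closure of its union. By Zorn's lemma, every box inside $A$ extends to a maximal one. Distinct maximal boxes are incompatible, and incompatible boxes extend to distinct maximal boxes. This identifies $\mathrm{inc}(A)$. The maximal boxes cover $A$, and a box inside $A$ contains at most one point of a conflict set, which gives the inequalities.

The hull of subsets of a box $R$ lies in $R$. So conflicts and incompatibilities in $A\cap R$ are also such in $A$. A cover of $A$ restricts to a cover of $A\cap R$. Finally, a box lies in $A\times R$ iff its two projections lie in $A$ and in $R$. Covers, conflict sets and incompatible families therefore transfer in both directions between $A$ and $A\times R$. ∎

*Proof of Claim 2.2.* The query in [2] for an input $v\sigma$ takes the unions of the two trees' labels along $v$. It returns the outputs at $v\sigma$ that extend every selection from these unions to a prefix of a word of $U$. The trees are incompatible in the sense of [2] if some query returns the empty set, and a witness is a prefix-minimal such input.

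If the hull is contained in $U$, each answer includes the hull's label at $v\sigma$ and is nonempty. Otherwise, by safety, some selection along a finite input $v$ is not a prefix of a word of $U$. The answer for $v\sigma$ is then empty. ∎

*Proof of Claim 2.3.* We use Rabin's theorems [11]: monadic second-order logic over the full finitely branching tree is decidable, and a satisfiable formula with free set variables has a regular satisfying assignment. The substitution argument is standard; compare [6] for words.

A concrete or symbolic tree is encoded by $q$ sets of nodes. Membership in $\mathrm{Imp}(U)$, membership in a box, and hulls are definable. So for fixed $k$ we can express that $k$ trees form a conflict set, a cover, or a pairwise incompatible family. Rabin's theorems apply to each of these formulas. ∎

### A.2 Omitted proofs of Section 6

*Proof of Claim 6.2.* Each $A_s$ is a copy of an intersection of $\mathrm{Imp}(U)$ with a box, which gives one direction. For the other, we treat the states outside cycles in reverse topological order, using
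$$A_s\cong\prod_{\sigma\in\Sigma}\ \bigcup_{\gamma}\ \{\gamma\}\times A_{\delta(s,\sigma,\gamma)},$$
where the union ranges over defined transitions. These operations preserve finite covers.

They also preserve having finitely many maximal boxes. A maximal box of a product is a product of maximal boxes. A maximal box of the inner union has the form $\theta\times B$, where $B$ extends to a maximal box $B^\gamma$ of $A_{\delta(s,\sigma,\gamma)}$ for each $\gamma\in\theta$. Maximality forces $B=\bigcap_{\gamma\in\theta}B^\gamma$. ∎

*Proof of Lemma 6.6.* Let $P$ be a common multiple of $|u|$ and all $|z_t|$. The proof of Lemma 6.5 shows that $L$ is a union of $P$-periodic boxes. Call $F\subseteq\mathbb Z_P\times\Gamma$ *admissible* if it is included in the content of a $P$-periodic box inside $L$. An infinite word is in $L$ iff its content is admissible. Likewise, a finite word is a prefix of a word of $L$ iff its content is admissible.

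Put $K_0=K(u^\omega)$. By harmlessness, adding pairs of $K_0$ does not affect admissibility. For any $F$, padding with letters of $u^\omega$ gives a finite word $y$ with $F\subseteq K(y)\subseteq F\cup K_0$, of any prescribed length modulo $P$. Writing $+$ for adding a pair, consider the condition

> (★) whenever $F+(i,a)$ and $F+(i,b)$ are admissible, so is $F+(i,a)+(i,b)$.

*If (★) holds, $\mathrm{inc}(L)$ is finite.* By induction on $|\theta|$, if $\theta\ne\emptyset$ and $F+(i,a)$ is admissible for every $a\in\theta$, then so is $F\cup(\{i\}\times\theta)$. Let $B\subseteq L$ be a box. Induction on $j$ now shows that, for every $w\in B$, the box
$$B_1\times\dots\times B_j\times\{w_{j+1}\}\times\{w_{j+2}\}\times\cdots$$
has admissible content. For large $j$ this content is $K(B)$. So $B$ lies in a $P$-periodic box inside $L$. Every maximal box is therefore $P$-periodic.

*If (★) fails, $\mathrm{inc}(L)$ is infinite.* Let $F,i,a,b$ witness the failure. Take a padded word $y$ for $F$ with length divisible by $P$. For each $j>|y|$ congruent to $i$, enlarge the single point $yu^\omega$ by allowing $a$ and $b$ at position $j$. Each resulting box lies in $L$. The hull of any two contains a word whose content includes $F+(i,a)+(i,b)$, so they are incompatible.

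*Condition (★) is equivalent to (d).* Let $y$ lead to $R$, let $t=(R\xrightarrow{a}R')$ with $z_t=za$, and put $i=(|y|+1)\bmod P$. Let $y''=ya\,z_t^{P/|z_t|}$, and let $y'$ be $y''$ without its last letter. Then $y'$ leads to $z^{-1}R'$, has length $|y|+P$, and has the same content as $y''$.

The words $ya$ and $y''$ have the same residual and congruent lengths. Extend both by following $u^\omega$ up to the next position congruent to $i$, and put $b$ there. This shows that $K(ya)+(i,b)$ is admissible iff $K(y'')+(i,b)$ is. Hence $b$ is enabled at $z^{-1}R'$ iff $K(y)+(i,a)+(i,b)$ is admissible.

So (d) states (★) for all $F=K(y)$ with $i\equiv|y|+1$. By padding, this is equivalent to (★) for all $F$ and $i$. ∎

*Proof of Claim 6.7.* In a trimmed automaton, $A_r\subseteq A_{r'}$ iff every finite word readable from $r$ is readable from $r'$. This is a reachability test on pairs of states. Call $\gamma$ *dominant* at $(r,\sigma)$ if $\delta(r,\sigma,\gamma)$ is defined and $A_{\delta(r,\sigma,\gamma')}\subseteq A_{\delta(r,\sigma,\gamma)}$ for every enabled $\gamma'$.

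The literal $(w\sigma,\gamma)$ occurs in $A_s$ iff $\gamma$ is enabled on $\sigma$ at some state reachable from $s$ on input $w$. It is harmless iff $\gamma$ is dominant on $\sigma$ at every such state. A violation of the off-spine condition can thus be found by searching the product of two copies of the automaton, reading the same input, with an automaton for the spine.

The minimal automaton of $L$ and the words $z_t$ are computable in polynomial time, and each $z_t$ has length at most the number of states. To test that the literals of a periodic word are harmless, search the product of this automaton with a position counter and check dominance at each reachable pair. This decides (c). Condition (d) is checked directly. ∎
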